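\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Corner Growing Reduction Algorithm for the NPMLE\\
for Bivariate and Multivariate Interval Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To compute the nonparametric maximum likelihood estimator (NPMLE) from $n$
interval censored observations in $\R^d$, one first lists the maximal
intersections of $n$ boxes. Maathuis (2005) showed with the HeightMap algorithm
that $O(n^2)$ time and $O(n)$ working space suffice in the plane, and that
$O(n^d)$ time and $O(n^{d-1})$ working space suffice in dimension $d$. We give
a simpler proof of these bounds, by means of a different algorithm. It grows a
box from each possible lower corner, one axis at a time, and needs no height
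map, no marking of earlier output and no recursion on the dimension.
Correctness follows from one invariant. The time bound follows because a
growing box cannot pass the next corner on the same line. The proof is the same
for every fixed $d\ge2$, and it lowers the working space to $O(n)$ in all
dimensions.
\end{abstract}

\noindent\textbf{Key words}: Axis-Parallel Box; Interval Censoring; Maximal
Clique; Maximal Intersection.

\section{INTRODUCTION}

Suppose that $n$ independent copies of a random vector in $\R^d$ are interval
censored, so that all we learn about the $i$th copy is an \emph{observation
box} $R_i$ in which it lies. By a box we mean a product of $d$ nonempty
intervals. Their endpoints may be open, closed or infinite, and ties are
allowed. Under independent censoring, an NPMLE is a distribution function $F$
that maximizes
\[
  \sum_{i=1}^n \log P_F(R_i).
\]
Such a distribution puts all of its mass on finitely many disjoint boxes
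$A_1,\dots,A_m$, the \emph{maximal intersections} of the data (Turnbull 1976;
Wong and Yu 1999). The estimator is therefore computed by listing these boxes
and then optimizing over their masses. Our subject is the first task, known as
the \emph{reduction step}.

For $d=1$ the reduction is classical: after sorting, one takes each left
endpoint that is immediately followed by a right endpoint (Peto 1973; Turnbull
1976). For $d=2$, algorithms were given by Betensky and Finkelstein (1999),
Gentleman and Vandal (2001), Song (2001), and Bogaerts and Lesaffre (2004), the
last with time complexity $O(n^3)$. Maathuis (2005) reached $O(n^2)$ time and
$O(n)$ working space, and more generally $O(n^d)$ time and $O(n^{d-1})$ working
space. Her HeightMap algorithm counts the boxes that cover each point, and
finds the local maxima of this count during a sweep of the kind used by Lee
(1983). It is implemented in the R package MLEcens, and it is the simplest
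earlier route to these bounds that we know of.

We prove the result of Maathuis in the following form, which has the same
bounds for $d=2$ and a smaller space bound for $d>2$. Comparisons and
operations on indices have unit cost. Working space is measured in words and
does not include the output.

\begin{theorem}\label{thm}
Let $d\ge2$ be fixed. The maximal intersections of any $n$ boxes in $\R^d$ can
be listed, each exactly once, in $O(n^d)$ time and $O(n)$ working space.
\end{theorem}

The proof, in Section~\ref{sec:alg}, uses what we call the \emph{Corner}
algorithm. Several of its ingredients are not new. The passage to canonical
boxes is taken from Maathuis (2005), and we include a proof of it. Identifying
an intersection by a corner is the usual way to show that $m=O(n^d)$; see e.g.\
Spinrad (2003). Enlarging a box one face at a time is a familiar way to build
maximal boxes that avoid obstacles; see Qiu and Davarnia (2026) for a recent
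instance. What we add is a stopping rule, modeled on the univariate one, that
tests a single observation box per step, and the observation that all the
steps together number $O(n^d)$.

\section{CORNER ALGORITHM}\label{sec:alg}

Call a set \emph{uncut} if each $R_i$ either contains it or is disjoint from
it. In the definition of Wong and Yu (1999), a \emph{maximal intersection} is a
nonempty uncut set that is the intersection of one or more of the $R_i$. A
single point is always uncut. Our plan is to start from a point and enlarge it
while keeping it uncut.

\subsection{Canonical boxes}\label{sec:canon}

We first remove ties. On each axis, sort the $2n$ endpoints by value. Put
endpoints of equal value in the order
\[
  \text{open right},\quad \text{closed left},\quad
  \text{closed right},\quad \text{open left},
\]
and break the remaining ties by the index of the box. Let $l_{ik}$ and $r_{ik}$
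be the ranks of the left and right endpoints of $R_i$ on axis $k$. For
$p,q\in\Z^d$ write
\[
  [p,q]=\{x\in\Z^d : p_k\le x_k\le q_k \text{ for } k=1,\dots,d\}.
\]
The \emph{canonical box} of $R_i$ is $[l_i,r_i]$.

To see that nothing is lost, take a nonempty set $S$ of indices. On each axis,
the intersection of the intervals indexed by $S$ runs from the last of their
left endpoints to the first of their right endpoints. It is nonempty exactly
when the former precedes the latter: if the two have equal values, both
conditions say that both endpoints are closed. The same description holds for
the canonical intervals. Hence the same sets $S$ have nonempty intersection
before and after the transformation. By definition, maximal intersections
correspond to the inclusion-maximal such sets, through
$A\mapsto\{i:A\subseteq R_i\}$. So it suffices to list the maximal
intersections of the canonical boxes, and to replace each rank in the output by
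the endpoint, open or closed, that it stands for.

From now on $R_i=[l_i,r_i]$. On axis $k$, each $t\in\{1,\dots,2n\}$ is either a
left endpoint or a right endpoint, but not both, and it belongs to exactly one
observation box. We denote that box by $R(k,t)$.

\subsection{Growing a box from a corner}\label{sec:grow}

Call a point $p$ a \emph{corner} if, on each axis $k$, the coordinate $p_k$ is
a left endpoint and $p\in R(k,p_k)$. The algorithm does the following for each
corner $p$.
\begin{quote}
Set $q:=p$. For $k=1,\dots,d$ in turn:
\begin{itemize}
\item repeat $q_k:=q_k+1$ until $R(k,q_k)$ meets $[p,q]$;
\item if $q_k$ is now a left endpoint on axis $k$, abandon $p$.
\end{itemize}
If $p$ has not been abandoned, output $[p,q]$.
\end{quote}
We call the repeat loop the \emph{walk} from $p$ along axis $k$. A \emph{step}
is one increment together with the test that follows it. The box $R(k,p_k)$
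contains $p$, so the walk stops at the right endpoint of this box at the
latest. In particular, $q_k$ never exceeds $2n$.

For example, take the canonical rectangles
\[
  R_1=[1,5]\times[2,5],\qquad R_2=[2,6]\times[4,6],\qquad
  R_3=[3,4]\times[1,3].
\]
They have four corners, which are treated as follows.
\begin{center}
\begin{tabular}{|c|l|l|l|}
\hline
corner & first walk stops at & second walk stops at & result\\
\hline
$(1,2)$ & 3, left endpoint of $R_3$  & & abandoned\\
$(2,4)$ & 5, right endpoint of $R_1$ & 5, right endpoint of $R_1$
        & $[2,5]\times[4,5]=R_1\cap R_2$\\
$(3,1)$ & 4, right endpoint of $R_3$ & 2, left endpoint of $R_1$ & abandoned\\
$(3,2)$ & 4, right endpoint of $R_3$ & 3, right endpoint of $R_3$
        & $[3,4]\times[2,3]=R_1\cap R_3$\\
\hline
\end{tabular}
\end{center}

\subsection{Finding the maximal intersections}\label{sec:correct}

\emph{Every output is a maximal intersection.} Let $p$ be a corner that is not
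abandoned. We show that the growing box, which starts as a point, stays uncut.
Suppose that a step raises $q_k$ from $t-1$ to $t$, and turns an uncut box $B$
into $B'$. There are two ways in which $B'$ could fail to be uncut.
\begin{itemize}
\item Some $R_i$ contains $B$ but not $B'$. Then $r_{ik}=t-1$. Since $p_k$ is a
  left endpoint, $t-1\ne p_k$. So the previous step of this walk tested
  $R(k,t-1)=R_i$ against $B$, and the walk would have stopped there.
\item Some $R_i$ is disjoint from $B$ but meets $B'$. Then $l_{ik}=t$. So the
  present step tests $R(k,t)=R_i$ against $B'$, and $p$ would be abandoned.
\end{itemize}
Hence the output $A=[p,q]$ is uncut. It meets each of the boxes $R(k,p_k)$ and
$R(k,q_k)$, so it lies in all of them. On the other hand, $x_k\ge p_k$ for
$x\in R(k,p_k)$, and $x_k\le q_k$ for $x\in R(k,q_k)$. Therefore $A$ is the
intersection of these boxes, and it is a maximal intersection.

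\medskip
\noindent\emph{Every maximal intersection is output exactly once.} Let
$A=[a,b]$ be a maximal intersection. Since $A$ is an intersection of
observation boxes, each $a_k$ is the left endpoint of a box containing $A$, and
each $b_k$ is the right endpoint of a box containing $A$. Thus $a$ is a corner,
and $a_k<b_k$. If $a_k<t<b_k$, then $R(k,t)$ does not contain $A$, so it is
disjoint from $A$. It follows, for $k=1,\dots,d$ in turn, that the box grown
from $a$ stays inside $A$, and that the walk along axis $k$ passes every such
$t$ and stops at the right endpoint $b_k$. So the corner $a$ yields $A$. No
other corner does, because a box grown from $p$ has $p$ as its least point.

\subsection{Time and space complexity}\label{sec:time}

A single walk can be long, but \emph{a walk cannot pass the next corner on its
line}. Indeed, let $p$ and $p'$ be corners that differ only in coordinate $k$,
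with $p_k<p'_k$. If the walk from $p$ along axis $k$ reaches $q_k=p'_k$, then
$p'$ lies in both $[p,q]$ and $R(k,p'_k)$, and the walk stops.

Consequently, the walks along axis $k$ that start on one line parallel to that
axis test disjoint sets of values of $q_k$. Together they take at most $2n$
steps. All coordinates of a corner are left endpoints, so for each $k$ at most
$n^{d-1}$ such lines contain a corner. The total number of steps, including
those from abandoned corners, is therefore at most
\begin{equation}\label{eq:steps}
  d\cdot n^{d-1}\cdot 2n=2d\,n^d .
\end{equation}

A step consists of looking up $R(k,q_k)$ in the sorted list for axis $k$ and
testing whether two boxes meet, which takes $2d$ comparisons. We find the
corners by trying the $n^d$ choices of one left endpoint per axis, with $d$
such tests for each choice. Sorting takes $O(n\log n)$ time, so the total time
is $O(n^d)$. Besides the boxes and the sorted lists, we store only $p$, $q$ and
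the loop indices, so the working space is $O(n)$. This proves
Theorem~\ref{thm}. \hfill$\Box$

\section{COMPARISON OF THE ALGORITHMS}

Both algorithms begin with canonical boxes. From there, the argument for
HeightMap identifies the maximal intersections with the local maxima of the
height map. It maintains a slice of that map during the sweep, and recovers
left boundaries from a second array that records the box entered last. A local
maximum of a slice need not be a local maximum of the whole map, so cells are
marked whenever a box is output. One then has to check that the marks suppress
all spurious maxima and no genuine ones.

These steps have no counterpart in Sections~\ref{sec:grow}--\ref{sec:time},
because the Corner algorithm carries no information from one corner to the
next. The correctness proof looks at one growing box, and different corners are
compared only in the count \eqref{eq:steps}. For the same reason, the corners
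can be processed in any order, or in parallel. Our comparison concerns proofs
and worst case bounds. We have not run timing experiments, and we make no claim
about relative speed on data.

\section{MULTIVARIATE DATA}

For $d>2$, HeightMap stores slices of $(2n)^{d-1}$ cells and searches them with
the algorithm for one dimension less. The Corner algorithm needs no change. If
we keep track of $d$ in Section~\ref{sec:time}, we obtain $O(d^2n^d)$ time and
$O(dn)$ working space, of which only $O(d)$ words are modified once the
canonical boxes and sorted lists have been built.

The exponent in the time bound cannot be lowered, as a standard example shows.
Take $s$ disjoint slabs perpendicular to each of the $d$ axes, so that $n=ds$.
Each choice of one slab per axis gives a different maximal intersection, and
the output consists of $(n/d)^d$ boxes.

\section*{APPENDIX: PSEUDO CODE}

\noindent\textbf{Algorithm 1:} Corner$(R_1,\dots,R_n)$\\
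\textbf{Input:} $n$ boxes in $\R^d$\\
\textbf{Output:} their maximal intersections
\begin{tabbing}
9:\quad\=\qquad\=\qquad\=\kill
1:\> Sort the endpoints on each axis; form the canonical boxes $[l_i,r_i]$ and
     the table $R(k,t)$\\
2:\> \textbf{for each} $(i_1,\dots,i_d)\in\{1,\dots,n\}^d$ \textbf{do}\\
3:\>\> $p:=(l_{i_1,1},\dots,l_{i_d,d})$;\quad $q:=p$\\
4:\>\> \textbf{if} $p\notin R_{i_1}\cap\dots\cap R_{i_d}$ \textbf{then} go to
       the next tuple\\
5:\>\> \textbf{for} $k=1$ \textbf{to} $d$ \textbf{do}\\
6:\>\>\> \textbf{repeat} $q_k:=q_k+1$ \textbf{until}
         $R(k,q_k)\cap[p,q]\ne\emptyset$\\
7:\>\>\> \textbf{if} $q_k$ is a left endpoint on axis $k$ \textbf{then} go to
         the next tuple\\
8:\>\> \textbf{output} $[p,q]$, with ranks replaced by the original endpoints
\end{tabbing}

\section*{REFERENCES}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
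\item Betensky, R. A. and Finkelstein, D. M. (1999). ``A Non-Parametric Maximum
  Likelihood Estimator for Bivariate Interval Censored Data,'' \emph{Statistics
  in Medicine}, 18, 3089--3100.
\item Bogaerts, K. and Lesaffre, E. (2004). ``A New, Fast Algorithm to Find the
  Regions of Possible Support for Bivariate Interval-Censored Data,''
  \emph{Journal of Computational and Graphical Statistics}, 13, 330--340.
\item Gentleman, R. and Vandal, A. C. (2001). ``Computational Algorithms for
  Censored-Data Problems Using Intersection Graphs,'' \emph{Journal of
  Computational and Graphical Statistics}, 10, 403--421.
\item Lee, D. T. (1983). ``Maximum Clique Problem of Rectangle Graphs,''
  \emph{Advances in Computing Research}, 1, 91--107.
\item Maathuis, M. H. (2005). ``Reduction Algorithm for the NPMLE for the
  Distribution Function of Bivariate Interval-Censored Data,'' \emph{Journal of
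  Computational and Graphical Statistics}, 14, 352--362. arXiv:0906.3215.
\item Peto, R. (1973). ``Experimental Survival Curves for Interval-Censored
  Data,'' \emph{Applied Statistics}, 22, 86--91.
\item Qiu, J. and Davarnia, D. (2026). ``Intersection Cuts for Mixed-Integer
  Nonlinear Programs via Decision-Diagram-Free Sets,'' arXiv:2611.19197.
\item Song, S. (2001). ``Estimation with Bivariate Interval Censored Data,''
  Ph.D. thesis, University of Washington.
\item Spinrad, J. P. (2003). \emph{Efficient Graph Representations}, Fields
  Institute Monographs 19, American Mathematical Society, Providence.
\item Turnbull, B. W. (1976). ``The Empirical Distribution Function with
  Arbitrarily Grouped, Censored and Truncated Data,'' \emph{Journal of the Royal
  Statistical Society, Ser.\ B}, 38, 290--295.
\item Wong, G. Y. and Yu, Q. (1999). ``Generalized MLE of a Joint Distribution
  Function with Multivariate Interval-Censored Data,'' \emph{Journal of
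  Multivariate Analysis}, 69, 155--166.
\end{list}

\end{document}
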